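# Which Nonlinear PDEs Admit a Condensed Subspace?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Yang proposed solving nonlinear PDEs in a "condensed" subspace of a reproducing kernel Hilbert space, and asked how small this subspace can be. We study the question for linear spaces that may depend on the equation but not on the boundary data. Our results are local: they concern solutions near a given analytic solution on a small ball in $\mathbb R^d$, with the $L^2$ error measured on a smaller ball.

For analytic systems of real principal type and solutions bounded in $H^s$, with $s$ large, there are three cases. For elliptic systems, the dimension needed for accuracy $\epsilon$ grows more slowly than every power of $1/\epsilon$. If real characteristics exist and are independent of the solution, it has order $\epsilon^{-(d-1)/s}$ when $d\ge3$. If they depend on the solution, it has order $\epsilon^{-d/s}$, as if there were no equation.

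For analytic solutions of scalar equations with a nondegenerate symbol, including all second-order elliptic equations, the order is $\log^{d-1}(1/\epsilon)$ if the equation is linear and $\log^d(1/\epsilon)$ otherwise.

## 1. Introduction

This article studies how far the solutions of a nonlinear partial differential equation (PDE) can be compressed into a linear space. The Gaussian process (GP) method of [8] approximates a solution in a reproducing kernel Hilbert space (RKHS), with base functions attached to every sample. Its convergence rates [3] are governed by the dimension $d$ of the domain. Meng and Yang [20] introduced a sparse GP (SGP) method, which works in the subspace generated by a few inducing points. They conjectured that a condensed subspace retains the accuracy of the full one. Their Problem 1 asks for the smallest such subspace, and they leave its study for general numerical methods open.

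The question depends on what the subspace is allowed to know. One known solution spans a line. If the source term is arbitrary, every function is a solution and the equation cannot help. We consider the case in between.

**Problem 1.** *Let $\mathcal S$ be a bounded set of solutions of one PDE, with the source term fixed and the boundary data free. Find the order, as $\epsilon\to0$, of*
$$\mathcal N(\mathcal S,\epsilon)=\min\Big\{\dim V:\ \sup_{u\in\mathcal S}\operatorname{dist}_{L^2}(u,V)\le\epsilon\Big\},$$
*where $V$ ranges over all linear spaces.*

This is the inverse function of the Kolmogorov width. A lower bound for it applies to every kernel and every set of inducing functionals chosen before the boundary data are known.

For linear equations, Trefftz methods exploit the fact that solutions depend on functions of only $d-1$ variables; see [16], and [1] for optimal local spaces. These constructions rest on superposition. For nonlinear problems, Cohen and DeVore [9] transfer algebraic width bounds through holomorphic solution maps, with a loss in the exponent. Lower bounds are known for particular transport and wave problems, where they come from moving singularities [12, 23, 24]. We know of no earlier result that decides Problem 1 for a general class of nonlinear equations.

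We prove the following in the local setting of Subsection 3.1.

1. For analytic systems of real principal type, of any order and possibly fully nonlinear, the answer in $H^s$ with $s$ large is decided by the real characteristics (Theorem 3.1). If they are independent of the solution, an explicit space saves one dimension, with a small loss when $d=2$. Otherwise no space saves more than a constant factor.
2. Under the same assumptions, if there are real characteristics, Matérn inducing points never save a dimension, even when their positions depend on the solution (Corollary 3.2).
3. For analytic solutions of scalar equations satisfying Assumption 2, a dimension can be saved if and only if the equation is linear (Theorem 3.3).

Several tools are classical. The upper bound uses Bony's calculus [5], together with the idea of measuring regularity by powers of the operator or along its linear flow [4, 6]. The lower bound uses geometric optics [19]. Local solvability for nonlinear systems of real principal type was studied in [22]. We prove the quantitative version that we need by combining two ideas of Hörmander [13, 15]. In the analytic case we use products of linearized solutions, as is done in inverse problems [7, 18].

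Section 2 explains the results on three examples. Section 3 gives the framework and the theorems, Section 4 applies them, and Section 5 lists open questions. The longer proofs are in the appendices.

**Notations.** $B_\delta$ is the real ball and $\mathbb D_\delta$ the complex polydisc of radius $\delta$ about $0$. We write $x=(x_1,x')$, $D=-i\partial$, $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$, and $\|\cdot\|_\sigma$ for the $H^\sigma$ norm. An operator has *order* $\mu$ if it maps $H^\sigma$ to $H^{\sigma-\mu}$ for all $\sigma$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, are independent of $\epsilon$ and of the individual solution.

## 2. A Recapitulation on Three Equations

This section is informal and is not used in the proofs.

For $\Box u=u^3$, a linear wave has its space-time frequency on the light cone. Multiplying it by a slowly varying function moves the frequency only slightly. The product of two fast waves can leave the cone, but it is very small if $u$ is bounded in $H^s$. So only about $\lambda^{d-1}$ of the frequencies of size $\lambda$ matter.

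For $u_t+uu_x=0$, a small wave on the constant state $c$ looks like $\lambda^{-s}\cos\lambda(x-ct)$. As $c$ and $\lambda$ vary, these frequencies fill an open cone. A linear space must resolve all of them.

For the elliptic example of [20], $\Delta u=u(\partial_1u+\partial_2u)+f$, the linearized solutions begin with $\zeta^a$ or $\bar\zeta^b$, where $\zeta=x_1+ix_2$. The nonlinearity multiplies them and produces the mixed monomials. In an analytic class, such a product is about as large as a general term of the same degree, so it cannot be discarded.

## 3. A General Framework for Condensation

### 3.1. The Setting

Let $d\ge2$ and $m\ge1$. For $u$ with values in $\mathbb R^n$, put $Ju=(\partial^\alpha u)_{|\alpha|\le m}$. We consider $n$ equations
$$F(x,Ju)=0,\tag{3.1}$$
with $F$ real analytic, near a point $x_0$ and an analytic solution $u^*$. Subtracting $u^*$ changes $\mathcal N$ by at most one. We therefore take $x_0=0$ and $u^*=0$, so that $F(x,0)=0$.

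The principal symbol and the real characteristic set are
$$p(x,j,\xi)=\sum_{|\alpha|=m}\partial_{j_\alpha}F(x,j)\,\xi^\alpha,\qquad \Sigma(x,j)=\{\xi\in\mathbb R^d\setminus0:\det p(x,j,\xi)=0\}.$$
Write $p_0=p(0,0,\cdot)$. The two classes of solutions are
$$\mathcal S=\{u:\ u\text{ solves (3.1) in }B_\delta,\ \|u\|_{H^s(B_\delta)}\le r\},$$
$$\mathcal A=\{u:\ u\text{ solves (3.1) in }B_\delta\text{ and extends holomorphically to }\mathbb D_{2\delta}\text{ with }|u|\le r\}.$$
Throughout, $\delta$ is sufficiently small, and $r$ is sufficiently small in terms of $\delta$. The distance in $\mathcal N$ is that of $L^2(B_{\delta/2})$.

Each of the assumptions below implies $\det p_0\not\equiv0$. After a rotation, (3.1) is then locally equivalent to
$$\partial_1^mu=\Phi(x,Zu),\qquad Zu=(\partial^\alpha u)_{|\alpha|\le m,\ \alpha_1<m}.\tag{3.2}$$
Thus the arguments $(x,z)$ of $\Phi$ are coordinates on $\{F=0\}$. We call the equation *linear* if $\Phi$ is linear in $z$.

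We use the Cauchy–Kovalevskaya theorem in the uniform form given by the method of majorants.

**(C)** There are $\delta_1,r_1>0$ with the following property. Let $x^*\in B_{\delta_1}$, and let $g$ be holomorphic on $\mathbb D_1$ with $\|g\|_\infty<r_1$. Then (3.2) has a unique holomorphic solution $S(g)$ on $\mathbb D_{\delta_1}$ such that $S(g)-g$ vanishes to order $m$ on $\{x_1=x_1^*\}$. The map $S$ is holomorphic and preserves reality, and $\|S(g)\|_\infty\le C\|g\|_\infty$ uniformly in $x^*$.

In particular, a polynomial $g$ lets us prescribe any small value of $ZS(g)(x^*)=Zg(x^*)$.

### 3.2. The Main Results

The first assumption is a form of Dencker's condition [10].

**Assumption 1 (real principal type).** *For $(x,j)$ near $0$ and $\xi\ne0$, there are a smooth real scalar $q$ and a smooth real matrix $\tilde p$, positively homogeneous in $\xi$ of degrees $1$ and $1-m$, such that*
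$$\tilde p\,p=qI,\qquad \Sigma=\{q=0\},\qquad\nabla_\xi q\ne0\ \text{ on }\Sigma.$$

By Euler's identity, $\nabla_\xi q\neq0$ everywhere. Since $\{q\ne0\}$ is dense, we also have $p\tilde p=qI$.

The system is *elliptic* if $\Sigma(0,0)=\emptyset$. Otherwise, its characteristics are *fixed* if $\Sigma(x,j)=\Sigma(x,0)$ for all $(x,j)$ near $0$ with $F(x,j)=0$. In the remaining case they are *moving*.

**Theorem 3.1.** *Suppose that Assumption 1 holds, and let $s\ge2m+d+3$ be an integer.*

*(a) If the system is elliptic, then $\mathcal N(\mathcal S,\epsilon)=O(\epsilon^{-\gamma})$ for every $\gamma>0$.*

*(b) If the characteristics are fixed and $d\ge3$, then $\mathcal N(\mathcal S,\epsilon)\asymp\epsilon^{-(d-1)/s}$. If they are fixed and $d=2$, then $\epsilon^{-1/s}\lesssim\mathcal N(\mathcal S,\epsilon)\lesssim\epsilon^{-1/(s-m-2)}$.*

*(c) If the characteristics are moving, then $\mathcal N(\mathcal S,\epsilon)\asymp\epsilon^{-d/s}$.*

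The order in (c) is that of the whole ball of $H^s$. The space constructed for (b) consists of smooth functions. It is therefore an SGP space for suitable inducing functionals, in the general sense of [20, Lemma 3.1]. For the Matérn kernel, these functionals cannot be replaced by comparably many point evaluations of derivatives.

**Corollary 3.2.** *In cases (b) and (c), let $K$ be the Matérn kernel with RKHS $H^s(\mathbb R^d)$. For every $M\ge1$ there is $u\in\mathcal S$ such that*
$$\|u-v\|_{L^2(B_{\delta/2})}\ge cM^{-s/d}$$
*whenever the components of $v$ are linear combinations of $K(\cdot,\hat x_i)$ and its derivatives at any $M$ points $\hat x_i$.*

For analytic solutions, the complex characteristics matter.

**Assumption 2.** *The equation is scalar, and one of the following holds:*

*(i) $p_0\neq0$ has neither repeated factors nor linear factors over $\mathbb C$;*

*(ii) $d=m=2$ and the equation is elliptic.*

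This covers every scalar second-order elliptic equation, and every scalar second-order equation whose symbol has rank at least three.

**Theorem 3.3.** *Under Assumption 2,*
$$\mathcal N(\mathcal A,\epsilon)\asymp\begin{cases}\log^{d-1}(1/\epsilon)&\text{if the equation is linear},\\ \log^{d}(1/\epsilon)&\text{otherwise}.\end{cases}$$

Appendix B proves Theorem 3.3. The rest of this section proves Theorem 3.1 and Corollary 3.2.

### 3.3. The Condensed Subspace

For $(x,j)$ near $0$, cover $\mathbb R^d\setminus0$ by finitely many open cones of two kinds. On a *noncharacteristic* cone, $q\ne0$. On a *characteristic* cone, after a permutation of the coordinates,
$$q=e(x,j,\xi)\big(\xi_1-\omega(x,j,\xi')\big),\qquad e\ne0,\quad \xi'\ne0.\tag{3.3}$$
This follows from the implicit function theorem. Euler's identity excludes $\xi'=0$ at a point where $q=0$ and $\partial_{\xi_1}q\neq0$. We arrange that each characteristic cone contains the graph of $\omega$ over its projection, and that these properties hold on slightly larger cones. The characteristics are fixed exactly when each $\omega$, restricted to $\{F=0\}$, is independent of $z$ near $0$.

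We recall two facts about paradifferential operators [2, 5, 21]. For a non-integer $\rho>0$, let $\mathrm S^\mu_\rho$ consist of the sums $a=\sum_{0\le i<\rho}a_{\mu-i}$. Here $a_{\mu-i}$ is a matrix that is smooth and homogeneous of degree $\mu-i$ in $\xi\ne0$, and of class $C^{\rho-i}$ in $x$. Let $T_a$ be the associated operator.

**(P1)** $T_a$ has order $\mu$. For $b\in \mathrm S^{\mu'}_\rho$, the operator $T_aT_b-T_{a\#b}$ has order $\mu+\mu'-\rho$, where $a\#b\in \mathrm S_\rho^{\mu+\mu'}$ is the truncation of $\sum\partial_\xi^\alpha a\,D_x^\alpha b/\alpha!$. A classical pseudodifferential operator of order $\mu$ agrees with $T_a$, for its truncated symbol $a$, up to order $\mu-\rho$. If $\rho>1$, then $T_a^*-T_{a^*}$ and $[T_a,x_i]$ have order $\mu-1$. All norms are controlled by seminorms of the symbols. For a function $a(x)$, the norm of $T_a$ on $H^\sigma$ is at most $C_\sigma\|a\|_\infty$.

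**(P2)** If $H$ is smooth and compactly supported, $W$ is real, and $\sigma>0$, then
$$\|H(\cdot,W)-T_{\partial_WH(\cdot,W)}W\|_{\sigma+\rho}\le C(1+\|W\|_\sigma).$$
The constant depends on $\|W\|_{C^\rho}$, on the support of $H$, and on finitely many derivatives of $H$.

Let $k$ be the largest integer strictly below $s-m-d/2$, and fix $\rho\in(k,s-m-d/2)$. The condition on $s$ gives $k>s/2$. For $d=2$ we have $k=s-m-2$.

Let $u\in\mathcal S$. Multiply it by a cutoff supported in $B_\delta$ and equal to one on $B_{7\delta/8}$, and call the result $\bar u$. Applying (P2) to a cutoff of $F$ gives
$$\|T_\ell\bar u\|_{s-m+\rho}\le C.\tag{3.4}$$
Here $\ell$ is bounded in $\mathrm S^m_\rho$, and $\ell_m=i^mp(x,Ju,\xi)$ on $B_{3\delta/4}$.

Take $\chi\in C_c^\infty(B_{3\delta/4})$ equal to one on $B_{\delta/2}$. Take also a smooth partition of unity $\{\beta(\xi)\}$ which, for $|\xi|\ge1$, is homogeneous and subordinate to the cones. On $B_{\delta/2}$, the solution is the sum of the finitely many pieces $w=\chi\beta(D)\bar u$.

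**Lemma 3.4.** *Let $\widetilde Q$ be a scalar classical pseudodifferential operator of order one. Suppose that near the conic support of $\chi\beta$ its principal symbol satisfies $\tilde q_1I=E\ell_m$, with $E$ homogeneous and bounded in $\mathrm S^{1-m}_\rho$. Then $\|\widetilde Q^iw\|_s\le C$ for $0\le i\le k$.*

*Proof.* We show by induction that
$$\widetilde Q^iw=T_{b_i}\bar u+f_i,\qquad b_i\in \mathrm S^0_{\rho-i},\quad f_i\in H^{s+\rho-i},$$
with uniform bounds and with $b_i$ supported in the conic support of $\chi\beta$. The case $i=0$ is (P1).

Let $i<k$, let $b_i^0$ be the part of $b_i$ of degree zero, and put $a=b_i^0E$. Write $\tilde q$ for the symbol of $\widetilde Q$. The part of degree one of
$$b_{i+1}:=\tilde q\#b_i-a\#\ell$$
is $\tilde q_1b_i^0-b_i^0E\ell_m=0$. Hence $b_{i+1}\in \mathrm S^0_{\rho-i-1}$. By (P1),
$$\widetilde QT_{b_i}\bar u=T_{b_{i+1}}\bar u+T_aT_\ell\bar u\quad\text{modulo }H^{s+\rho-i-1}.$$
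The last term lies in $H^{s+\rho-1}$ by (3.4), and $\widetilde Qf_i\in H^{s+\rho-i-1}$. This completes the induction. ∎

*Proof of the upper bounds in Theorem 3.1.* In case (c), extend $u$ to a torus and truncate its Fourier series.

On a noncharacteristic cone, Lemma 3.4 applies with $\widetilde Q=\langle D\rangle$ and gives $\|w\|_{s+k}\le C$. In case (a) every cone is of this kind. Iterating on nested balls bounds $u$ in every $H^\sigma(B_{\delta/2})$, which proves (a).

In case (b), the noncharacteristic pieces need $O(\epsilon^{-d/(s+k)})$ Fourier modes. This is within the claimed bounds because $s/2<k<s$.

It remains to treat a characteristic cone. Extend $\omega(x,0,\xi')$ to a real classical symbol $\omega_0(x,\xi')$ of order one. With $\tilde\chi\in C_c^\infty(B_\delta)$ real and equal to one on $B_{3\delta/4}$, set
$$Q=D_1-\tilde\chi\,\omega_0(x,D')\,\tilde\chi.$$
Let $\Psi(\xi)$ be a classical symbol of order zero. We take it equal to one, for large $\xi$, near the conic support of $\beta$, and equal to zero in a conic neighborhood of $\xi'=0$. Then $\widetilde Q=Q\Psi(D)$ is a classical pseudodifferential operator.

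Since the characteristics are fixed, (3.3) shows that Lemma 3.4 applies with $E=i^{-m}\tilde p/e$, evaluated at $Ju$. The operators $(1-\Psi(D))\widetilde Q^i\chi\beta(D)$ are smoothing. Therefore
$$\|Q^iw\|_s\le C,\qquad0\le i\le k.$$

Write $t=x_1$, and regard $x'$ as a point of the torus $\mathbb T^{d-1}$. Let $U(t)$ be the propagator of $Qh=0$. The principal symbol is real, so $U(t)^{\pm1}$ is bounded on every $H^\sigma(\mathbb T^{d-1})$, uniformly in $t$ [25, Chapter IV]. The function $y(t)=U(t)^{-1}w(t)$ has compact support in $t$ and satisfies $D_t^iy=U^{-1}Q^iw$. Its Fourier coefficients on $\mathbb T^d$ thus obey
$$\sum_{\nu\in\mathbb Z,\ \theta\in\mathbb Z^{d-1}}\langle\nu\rangle^{2k}\langle\theta\rangle^{2s}|\hat y(\nu,\theta)|^2\le C.$$
Consequently, each component of $w$ is within $C\epsilon$ of
$$\operatorname{span}\big\{e^{i\nu t}\,U(t)e^{i\theta\cdot x'}:\ \langle\nu\rangle^k\langle\theta\rangle^s\le1/\epsilon\big\}.\tag{3.5}$$
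The dimension of this space is at most
$$C\sum_{|\nu|\le\epsilon^{-1/k}}\big(\epsilon\langle\nu\rangle^k\big)^{-(d-1)/s}.$$
For $d\ge3$ we have $k(d-1)>s$, and the sum is $O(\epsilon^{-(d-1)/s})$. For $d=2$ it is $O(\epsilon^{-1/k})$. Adding the spaces over all cones and taking real parts finishes the proof. ∎

**Remark 3.5.** The base functions in (3.5) are built from the characteristic set. The nonlinearity and the source term affect only the constants.

### 3.4. The Lower Bounds

We need many exact oscillating solutions. The system need not be hyperbolic, so they cannot be obtained from a well-posed Cauchy problem. The next proposition, proved in Appendix A, corrects approximate solutions instead. Put $s_0=m+\lfloor d/2\rfloor+2$, so that $s\ge s_0+m+2$.

**Proposition 3.6.** *Under Assumption 1, for small $\delta$ there are $c,C>0$ with the following property, where all norms are taken on $B_\delta$. Let $0<\kappa\le1$, and suppose that*
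$$\|v\|_{s_0+1}+\kappa\|v\|_{s+1}\le c,\qquad \mathcal E:=\|F(\cdot,Jv)\|_{s_0-m+1}+\kappa\|F(\cdot,Jv)\|_{s-m+1}\le c.$$
*Then (3.1) has a solution $u$ in $B_\delta$ with $\|u-v\|_{s_0}+\kappa\|u-v\|_s\le C\mathcal E$.*

*Proof of the lower bounds in Theorem 3.1.* Let $d'=d-1$ in case (b) and $d'=d$ in case (c).

**Step 1. Backgrounds and phases.** In case (c), there is a characteristic cone on which $\partial_z\omega\ne0$ at points $(x^*,z^*,\theta^*)$ with $|\theta^*|=1$ and $(x^*,z^*)$ arbitrarily close to $0$. By (C), there is an analytic family of solutions $u^\tau$ such that
$$\partial_\tau\,\omega(x^*,Ju^\tau(x^*),\theta^*)\big|_{\tau=0}\neq0.$$
We choose the point after $\delta$ and $r$. Thus $x^*\in B_{\delta/4}$, and $\|u^\tau\|_{H^{s+1}(B_\delta)}$ is as small as we wish for $\tau$ near $0$. The parameter is $\pi=(\tau,\theta)$, near $(0,\theta^*)$.

In case (b), take any characteristic cone, $x^*=0$, $u^\tau=0$, and $\pi=\theta$.

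In the coordinates of (3.3), solve
$$\partial_1\varphi=\omega(x,Ju^\tau,\nabla'\varphi),\qquad\varphi=\theta\cdot x'\ \text{ on }\{x_1=x_1^*\}.$$
The method of characteristics gives a smooth solution with $\nabla\varphi\ne0$ on a ball whose radius is independent of these choices. At $x^*$ we have $\nabla\varphi=(\omega,\theta)$. Hence the matrix $\partial_\pi\nabla\varphi$ has rank $d'$ there.

**Step 2. Amplitudes.** Let $L$ be the linearization of (3.1) at $u^\tau$, and let $\widetilde P$ have symbol $\tilde p(x,Ju^\tau,\xi)$. The principal symbol of $L\widetilde P$ is the scalar $i^mq$.

Expand $L\widetilde P(e^{i\lambda\varphi}\sum_l\lambda^{-l}b_l)$ in powers of $\lambda$ [25, Chapter VIII]. The leading term vanishes by Step 1. The other terms give linear ordinary differential equations for $b_0,b_1,\dots$ along the field $\nabla_\xi q$, which is transversal to $\{x_1=x_1^*\}$. We solve them with smooth dependence on $\pi$.

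We can choose $b_0$ so that $\tilde pb_0\ne0$ at $x^*$. Indeed, if $\tilde p$ vanished at a point of $\Sigma$, differentiating $\tilde pp=qI$ would show that $p$ is invertible there.

Now apply $\lambda^{m-1}\widetilde P$ and truncate the expansion. This gives $a=\sum_{l\le l_0}\lambda^{-l}a_l$ with
$$a_0(x^*)\ne0,\qquad\|L(e^{i\lambda\varphi}a)\|_{C^s(B_\delta)}\le C\lambda^{-2s}.$$

**Step 3. Exact solutions.** For a small fixed $c_0>0$, put
$$v=u^\tau+c_0\lambda^{-s}\operatorname{Re}(e^{i\lambda\varphi}a),$$
so that $\|v\|_s\le r/2$. By Taylor's formula, the residual of $v$ is $O(\lambda^{2(m-s)+\sigma})$ in $H^\sigma$ for integers $0\le\sigma\le s-m+1$.

Apply Proposition 3.6 with $\kappa=\lambda^{s_0-s}$. Its hypotheses hold for large $\lambda$, since $\kappa\|v\|_{s+1}\to0$ and $\mathcal E\lesssim\lambda^{s_0+m+1-2s}$. We obtain a solution $u$ with
$$\|u-v\|_{L^2}\le C\lambda^{-s-1},\qquad\|u-v\|_s\le C\lambda^{m+1-s}.\tag{3.6}$$
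In particular, $u\in\mathcal S$. The same construction works with the imaginary part, and $u^\tau\in\mathcal S$ as well.

**Step 4. Counting.** Suppose that $V$ approximates $\mathcal S$ within $\epsilon$. Let $\chi$ be a cutoff supported near $x^*$, and put $\psi_\pi=\chi e^{i\lambda\varphi}a_0$. By (3.6),
$$\operatorname{dist}\big(\psi_\pi,\chi(V+iV)\big)\le C(\epsilon\lambda^s+\lambda^{-1}),\qquad\text{while}\quad\|\psi_\pi\|_{L^2}\ge c.$$
Take $\lambda=(c_1/\epsilon)^{1/s}$ with $c_1$ small, and let $\{f_i\}$ be an orthonormal basis of $\chi(V+iV)$. For small $\epsilon$ and all $\pi$ in a fixed ball, we get $\sum_i|\langle\psi_\pi,f_i\rangle|^2\ge c^2/2$.

An oscillatory integral operator on $L^2(\mathbb R^{d'})$ with a smooth compactly supported amplitude and a nonsingular mixed Hessian has norm $O(\lambda^{-d'/2})$ [14]. We apply this using Step 1, freezing $x_1$ in case (b), and obtain
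$$\int|\langle\psi_\pi,f_i\rangle|^2\,d\pi\le C\lambda^{-d'}.$$
Summing over $i$ gives $\dim V\gtrsim\lambda^{d'}\asymp\epsilon^{-d'/s}$. ∎

*Proof of Corollary 3.2.* Take the exact solution $u$ of Step 3 for one value of $\pi$, and denote the corresponding approximate solution by $v_\lambda$. Adding back $u^*$ does not affect what follows. The function $f=(1-\Delta)^sv_\lambda$ satisfies
$$f=c_0\lambda^s|\nabla\varphi|^{2s}\operatorname{Re}(e^{i\lambda\varphi}a_0)+O(\lambda^{s-1}),\qquad|\partial^\alpha f|\lesssim\lambda^{s+|\alpha|}.$$

Start with a fixed nonnegative bump at $x^*$, supported in $B_{\delta/2}$. Modify it within distance $3/\lambda$ of the inducing points so that it vanishes near them. The resulting $\chi\ge0$ can be chosen with $|\partial^\alpha\chi|\lesssim\lambda^{|\alpha|}$.

The kernel $K$ is a fundamental solution of $(1-\Delta)^s$, so $(1-\Delta)^sv=0$ near the support of $\chi$. For large $\lambda$, therefore,
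$$\lambda^{2s}(c-CM\lambda^{-d})\le\int\chi|f|^2=\langle v_\lambda-v,(1-\Delta)^s(\chi f)\rangle\le C\lambda^{3s}\|v_\lambda-v\|_{L^2(B_{\delta/2})}.$$
Take $\lambda=C_1M^{1/d}$ with $C_1$ large, and use (3.6). ∎

## 4. Examples

In this section all coefficients and source terms are analytic.

### 4.1. Semilinear Waves

The equation $\Box u=f(x,u,\partial u)$ has fixed characteristics. So do systems of this form, such as wave maps. In $3+1$ dimensions, their local solutions in $H^s$ need a space of dimension $\asymp\epsilon^{-3/s}$. Matérn inducing points need at least $c\epsilon^{-4/s}$ points.

### 4.2. Quasilinear Waves

The compressible Euler equations, with positive density, velocity $\mathbf v$ and sound speed $c>0$, satisfy Assumption 1 with
$$q=\frac{(\tau+\mathbf v\cdot\xi)\big((\tau+\mathbf v\cdot\xi)^2-c^2|\xi|^2\big)}{\tau^2+|\xi|^2}.$$
Here $\tau$ is the time frequency, and $\tilde p$ comes from the minimal polynomial of the spatial symbol. The characteristics are moving, so in $3+1$ dimensions every linear space needs dimension at least $c\epsilon^{-4/s}$. No shocks are involved. The inviscid Burgers equation and the eikonal equation also fall under case (c).

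### 4.3. Elliptic Equations

The stationary mean field game of [20], with its ergodic constant fixed, falls under case (a). The elliptic equation of [20] also satisfies Assumption 2. Its analytic solutions need dimension $\asymp\log^2(1/\epsilon)$, against $\log(1/\epsilon)$ for Poisson's equation.

### 4.4. An Exceptional Equation

Theorem 3.3 needs some condition on the symbol. Near $u^*=x_2\sin x_1$, every solution of the nonlinear equation
$$\partial_1\partial_2u=\sqrt{1-(\partial_2u)^2}$$
also solves the linear equation $\partial_1^2\partial_2u+\partial_2u=0$. The upper bound in Appendix B then gives $\mathcal N(\mathcal A,\epsilon)=O(\log(1/\epsilon))$.

## 5. Conclusion and Future Work

Under our assumptions, the existence of a condensed subspace can be read off from the equation. In Sobolev classes it exists exactly when the real characteristics do not depend on the solution. In analytic classes it exists exactly when the equation is linear.

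The results are local, and they concern dimensions rather than the cost of a solver. Estimates up to the boundary remain open here, as does the exact order in Theorem 3.1(b) for $d=2$. The two parabolic examples of [20] satisfy neither assumption. Treating them would require a version of the theory for multiple characteristics.

## Appendix A. Proof for the Correction of Approximate Solutions

*Proof of Proposition 3.6.* **Step 1. Rescaling.** Substitute $u(x)=\delta^{m+1}v(y)$ with $y=x/\delta$, and divide (3.1) by $\delta$. Since $F(x,0)=0$, the equation becomes
$$\mathcal G(v):=p_0(\partial)v+\delta G(y,Jv)=0.$$
The function $G$ and its derivatives are bounded on compact sets, uniformly in small $\delta$. We cut $G$ off to compact support, leaving it unchanged for $|y|\le2$ and for the jets of all functions with $\|v\|_{s_0}\le2$.

Define the norms
$$\|w\|_X=\|w\|_{s_0}+\kappa\|w\|_s,\qquad\|g\|_Y=\|g\|_{s_0-m+1}+\kappa\|g\|_{s-m+1}.$$
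By the Sobolev extension theorem and the choice of $c$, we may assume that $v$ is defined on $\mathbb R^d$ with $\|v\|_{s_0+1}+\kappa\|v\|_{s+1}\le1$. Let $g$ be an extension of $\mathcal G(v)|_{B_1}$ with $\|g\|_Y\le C_\delta\mathcal E$. All other constants in this appendix are independent of $\delta$ and $\kappa$.

For real $w$ with $\|w\|_X\le1$, put
$$L_w=p_0(\partial)+\delta\,T_{\partial_2G(y,J(v+w))}J,$$
where $\partial_2$ is the derivative in the jet variable. Since $s_0-m-d/2\ge3/2$, the coefficients are bounded in $C^\rho$ with $\rho=5/4$. Operators of order zero are bounded on $Y$ and on its dual $Y'$, uniformly in $\kappa$. Likewise, operators of order $1-m$ map $X'$ to $Y'$.

**Step 2. An estimate for the adjoint.** We claim that, for small $\delta$,
$$\|\phi\|_{Y'}\le C\|L_w^*\phi\|_{X'},\qquad\phi\in C_c^\infty(B_1).\tag{A.1}$$
Put $W(\xi)=\langle\xi\rangle^{s_0-m+1}+\kappa\langle\xi\rangle^{s-m+1}$ and $f=W(D)^{-1}\phi$. Then $\|f\|_0\asymp\|\phi\|_{Y'}$. Because $\phi$ is supported in $B_1$ and $|\nabla W^{-1}|\le CW^{-1}$, we have
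$$\|y_lf\|_0\le C\|f\|_0,\qquad 1\le l\le d.\tag{A.2}$$
Thus $\|\hat f\|_{H^1}\le C\|\hat f\|_{L^2}$. By the Sobolev and Hölder inequalities, at most half of the mass of $\hat f$ lies in a certain fixed small ball about $0$.

Let $\psi$ be real and smooth, zero near $0$, and equal to one outside that ball. With $q_0=q(0,0,\cdot)$, set
$$Q_0=(\psi q_0)(D),\qquad Q_l=\big(\partial_l(\psi q_0)\big)(D)\quad(1\le l\le d).$$
Since $\nabla q_0$ never vanishes and is homogeneous of degree zero,
$$\sum_{l=1}^d\|Q_lf\|_0^2\ge c\|f\|_0^2.\tag{A.3}$$

Evaluate $q$ and $\tilde p$ at the jets corresponding to $v+w$. On $B_2$ they have the form $q_0+\delta b$ and $\tilde p_0+\delta\tilde b$. We extend $b$ and $\tilde b$ by a cutoff to real symbols bounded in $\mathrm S^1_\rho$ and $\mathrm S^{1-m}_\rho$. Let
$$R=i^m\big((\psi\tilde p_0^{\,T})(D)+\delta T_{\tilde b^T}\big),\qquad Q=Q_0+\delta T_b.$$
The identity $\tilde p^Tp^T=qI$ and (P1) give
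$$RL_w^*\phi=Q\phi+\delta E\phi,$$
with $E$ of order zero. Here we used that a symbol of degree one vanishing on $B_2$ acts with order zero on functions supported in $B_1$.

Next, $W(D)^{-1}[T_b,W(D)]$ is bounded on $L^2$ uniformly in $\kappa$. To see this, apply (P1) to the two summands of $W$ separately. It follows that
$$\|Qf\|_0\le C\|L_w^*\phi\|_{X'}+C\delta\|f\|_0.\tag{A.4}$$

Let $A=\sum_ly_lQ_l$. Then $i[Q_0,A]=\sum_lQ_l^2$, and (A.2) gives $\|Af\|_0+\|A^*f\|_0\le C\|f\|_0$. Moreover,
$$T_b^*A-AT_b=(T_b^*-T_b)A+\sum_l[T_b,y_l]Q_l+\sum_ly_l[T_b,Q_l].$$
Since $b$ is real and scalar, (P1) and (A.2) bound the quadratic form of this operator at $f$ by $C\|f\|_0^2$. Now use
$$\langle Af,Qf\rangle-\langle Qf,A^*f\rangle=\langle[Q_0,A]f,f\rangle+\delta\langle(T_b^*A-AT_b)f,f\rangle.$$
With (A.3), this gives $c\|f\|_0^2\le C\|Qf\|_0\|f\|_0+C\delta\|f\|_0^2$. Together with (A.4), it proves (A.1).

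By the Hahn–Banach theorem, for each $h\in Y$ the equation $L_wz=h$ in $B_1$ has a solution with $\|z\|_X\le C\|h\|_Y$. We use real, even cutoffs in the paraproduct, so $z$ can be taken real when $h$ is real.

**Step 3. The nonlinear remainder.** Let $\|w\|_X\le\eta\le1$, and put
$$N(w)=\mathcal G(v+w)-\mathcal G(v)-L_ww.$$
The function
$$H(y,V,V')=\eta^{-1}\big(G(y,V+\eta V')-G(y,V)\big)$$
is smooth on bounded sets, uniformly in $\eta$. Apply (P2) to a cutoff of $H$ at $(V,V')=(Jv,Jw/\eta)$, once with $\sigma=s_0-m$ and once with $\sigma=s-m$. This gives
$$\|H-T_{\partial_VH}Jv-T_{\partial_{V'}H}Jw/\eta\|_Y\le C.$$
Here $\partial_{V'}H=\partial_2G(y,J(v+w))$, and $\|T_{\partial_VH}Jv\|_Y\le C\|Jv\|_Y\le C$. Hence
$$\|N(w)\|_Y\le C\delta\eta.$$

**Step 4. A fixed point.** We may assume $g\ne0$. Let $\eta=C_1\|g\|_Y$ with $C_1$ large, so that $\eta\le1$ when $c$ is small. Let $\mathcal B$ be the closed real ball of radius $\eta$ in $X$. To $w\in\mathcal B$ associate the set
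$$\{z\in\mathcal B:\ L_wz=-g-N(w)\text{ in }B_1\}.$$
This set is convex. By Steps 2 and 3, it is nonempty for small $\delta$.

The ball $\mathcal B$ is compact and metrizable in the weak topology. Weak convergence of $w$ implies uniform convergence of $G(y,J(v+w))$ and of the coefficients of $L_w$. So the graph of this set-valued map is closed.

A map with closed graph and nonempty convex values, from a compact convex subset of a locally convex space to itself, has a fixed point [11]. At a fixed point $w$, we have $\mathcal G(v+w)=\mathcal G(v)-g=0$ in $B_1$ and $\|w\|_X\le\eta$. Undoing the scaling proves the proposition. ∎

## Appendix B. Proofs for the Analytic Class

We begin with the upper bounds in Theorem 3.3. The Taylor polynomial of degree $k$ approximates $u\in\mathcal A$ on $B_{\delta/2}$ within $C2^{-k}$. These polynomials lie in a space of dimension $O(k^d)$. If (3.2) is linear, they depend linearly on the $O(k^{d-1})$ coefficients with $\alpha_1<m$. Taking $k\asymp\log(1/\epsilon)$ gives both bounds.

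For the lower bounds, suppose that $V$ approximates $\mathcal A$ within $\epsilon$. Fix $x^*\in B_{\delta/4}$, to be chosen later, and write $y=x-x^*$. Let $\mathcal K$ be the complex absolutely convex hull of all variations
$$S'(g)g_1,\qquad S''(g)(g_1,g_2),$$
where $g$ is real and sufficiently small and $\|g_1\|_\infty,\|g_2\|_\infty\le1$. By (C), $\mathcal K$ is bounded on $\mathbb D_{2\delta}$.

For real directions, replace these derivatives by difference quotients with step $\epsilon^{1/3}$. Complex directions follow by multilinearity. This gives
$$\operatorname{dist}(f,V+iV)\le C\epsilon^{1/3},\qquad f\in\mathcal K.\tag{B.1}$$

The next lemma turns information on leading Taylor terms into a bound on $\dim V$.

**Lemma B.1.** *Fix $C_0$, and let $k\ge1$. Let $f_1,\dots,f_N\in C_0^k\mathcal K$. Let $\ell_1,\dots,\ell_N$ be linear combinations, with weights at most $C_0^k$, of Taylor coefficients of degree at most $k$ at $x^*$. Suppose that the matrix $\Theta=(\ell_if_j)$ is triangular, with diagonal entries of modulus at least $C_0^{-k}$. Then $\dim V\ge N/2$ whenever $\epsilon\le e^{-C_1k}$, where $C_1$ is independent of $k$.*

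*Proof.* We have $N\le(k+1)^d$, $\|\Theta\|\le C^k$, and $|\det\Theta|\ge C_0^{-kN}$. The product of the singular values is $|\det\Theta|$, so the $\lceil N/2\rceil$-th largest is at least $e^{-C_2k}$. Thus $\Theta$ has distance at least $e^{-C_2k}$ from the matrices of rank below $N/2$.

We next replace the $\ell_i$ by functionals that are continuous on $L^2$. For an integer $A\ge1$, let $\Pi$ be the orthogonal projection onto polynomials of degree at most $Ak$ on the cube $x^*+[-\vartheta\delta,\vartheta\delta]^d\subset B_{\delta/2}$. Expansion in Legendre polynomials gives
$$\|\ell_i\Pi\|\le C^kC_d^{Ak},$$
where $C_d$ depends only on $d$ and $C$ is independent of $A$.

On this cube, the Taylor remainder of $f_j$ beyond degree $Ak$ is at most $C^k(2\vartheta)^{Ak}$. Fix $\vartheta$ with $2\vartheta C_d\le e^{-1}$. Since $\ell_i$ and $\ell_i\Pi$ agree on the Taylor polynomial,
$$|\ell_if_j-\ell_i\Pi f_j|\le C^ke^{-Ak}.$$
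Let $v_j\in V+iV$ be a best approximation of $f_j$. By (B.1),
$$\|\Theta-(\ell_i\Pi v_j)\|\le C^k\big(e^{-Ak}+C_d^{Ak}\epsilon^{1/3}\big).$$
Choose $A$ and then $C_1$ so that the right side is below $e^{-C_2k}$. The matrix $(\ell_i\Pi v_j)$ has rank at most $\dim V$, which proves the lemma. ∎

It therefore suffices to construct such systems with $N\gtrsim k^{d-1}$ for a linear equation, and with $N\gtrsim k^d$ for a nonlinear one.

**Lemma B.2.** *Let $E\subset\mathbb C^d$ be compact and contain the image of a real $d$-dimensional cube under a local biholomorphism. Then each monomial of degree $l$ is a finite sum*
$$y^\alpha=\sum_ic_i(\xi^{(i)}\cdot y)^l,\qquad \xi^{(i)}\in E,\quad\sum_i|c_i|\le C^l.$$

*Proof.* The set $E$ is not pluripolar. By the Bernstein–Walsh inequality [17, Chapter 5], every coefficient of a polynomial $P$ of degree $l$ is at most $C^l\sup_E|P|$ in modulus. By duality in finite dimensions, there is a finitely supported measure $\nu$ on $E$, of mass at most $C^l$, such that $\int\xi^\beta d\nu=\delta_{\alpha\beta}$ for $|\beta|=l$. Then $y^\alpha=(\alpha!/l!)\int(\xi\cdot y)^ld\nu$. ∎

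*Proof of the lower bounds in Theorem 3.3.* We use the form (3.2), whose symbol $p(x,z,\xi)$ is monic in $\xi_1$. Let $L$ be the linearization at $S(g)$. The first variation $h=S'(g)g_1$ solves $Lh=0$ with the Cauchy data of $g_1$. The recursion for its Taylor coefficients gives two facts.

- If $g_1=(y')^\beta$, then $h$ is $(y')^\beta$ plus terms of the same degree divisible by $y_1$, plus terms of higher degree.
- If $\xi\in\mathbb C^d$ satisfies $p(x^*,Zg(x^*),\xi)=0$, then
$$S'(g)(\xi\cdot y)^l=(\xi\cdot y)^l+O(|y|^{l+1}).\tag{B.2}$$

The first fact, with the coefficients of the $(y')^\beta$ as functionals, gives $N\gtrsim k^{d-1}$. This settles the linear case. From now on the equation is nonlinear.

**Case 1. The symbol depends on $z$.** Under Assumption 2, the discriminant of $p$ in $\xi_1$ does not vanish identically. Choose small real $(x^*,z^*)$ and a real $\theta^*$ at which the discriminant is nonzero and $\partial_zp$ is a nonzero polynomial in $\xi_1$.

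This polynomial has degree below $m$, so it cannot vanish at all $m$ roots of $p$. Hence some root $\omega(z,\theta)$ has a nonzero derivative in a real direction $\dot z$. The map
$$(\tau,\theta)\mapsto\big(\omega(z^*+\tau\dot z,\theta),\theta\big)$$
is a local biholomorphism. Let $E$ be the image of a small real cube.

Each $\xi\in E$ satisfies (B.2) for a suitable real $g$. By Lemma B.2, for every $|\alpha|\le k$ the set $C^k\mathcal K$ contains a function $y^\alpha+O(|y|^{|\alpha|+1})$. Thus $N\gtrsim k^d$.

**Case 2. The symbol is independent of $z$, and Assumption 2(i) holds.** The second derivatives $\Phi_{\alpha\beta}=\partial_{z_\alpha}\partial_{z_\beta}\Phi$ now vanish unless $|\alpha|,|\beta|<m$. The second variation $w=S''(g)(g_1,g_2)$ satisfies
$$Lw=\sum_{\alpha,\beta}\Phi_{\alpha\beta}\,\partial^\alpha h_1\,\partial^\beta h_2,\qquad h_i=S'(g)g_i.\tag{B.3}$$
Let $\mu$ be the largest value of $|\alpha|+|\beta|$ for which $\Phi_{\alpha\beta}\not\equiv0$. Choose small real $(x^*,z^*)$ such that the polynomial
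$$b(\xi,\eta)=\sum_{|\alpha|+|\beta|=\mu}\Phi_{\alpha\beta}(x^*,z^*)\xi^\alpha\eta^\beta$$
is nonzero, and fix $g$ with $Zg(x^*)=z^*$.

Polynomials with a repeated or a linear factor form a closed set. So $p(x^*,\cdot)$ has no such factor when $x^*$ is small. Let $\Gamma\subset\mathbb C^d$ be its zero set.

A polynomial of degree below $m$ that vanishes on $\Gamma$ is zero, because $p$ has no repeated factor. Applying this in each variable, we find regular points $\xi,\eta\in\Gamma$ with $b(\xi,\eta)\ne0$.

No open piece of $\Gamma$ is flat, because $p$ has no linear factor. After moving $\xi$ slightly, the tangent planes at $\xi$ and $\eta$ are therefore different. Addition $\Gamma\times\Gamma\to\mathbb C^d$ is a submersion there. Hence the sums $\xi+\eta$, over a bounded set of pairs with $|b(\xi,\eta)|\ge c$, cover a closed ball $E$.

For such a pair, consider
$$w=l!\sum_{i+j=l+\mu}S''(g)\Big(\frac{(\xi\cdot y)^i}{i!},\frac{(\eta\cdot y)^j}{j!}\Big)\in C^{l+1}\mathcal K.$$
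By (B.2), (B.3), and the binomial theorem,
$$Lw=b(\xi,\eta)\big((\xi+\eta)\cdot y\big)^l+O(|y|^{l+1}).$$
Lemma B.2 now gives $f_\alpha\in C^k\mathcal K$ with $Lf_\alpha=y^\alpha+O(|y|^{|\alpha|+1})$ for all $|\alpha|\le k-m$. Take $\ell_\beta f$ to be the coefficient of $y^\beta$ in $Lf$. Again $N\gtrsim k^d$.

**Case 3. The symbol is independent of $z$, and Assumption 2(ii) holds.** The argument uses only solutions on a fixed complex neighborhood of $0$ and approximation on some real neighborhood. We may therefore pass to analytic isothermal coordinates. With $\zeta=y_1+iy_2$, the equation reads
$$u_{\zeta\bar\zeta}=G(x,u,P,Q),\qquad P=u_\zeta,\quad Q=u_{\bar\zeta},$$
where $G$ is real on real jets.

For integers $a,b\ge1$, there are first variations
$$h_1=\zeta^a+G_P\zeta^a\bar\zeta+O(|y|^{a+2}),\qquad h_2=\bar\zeta^b+G_Q\zeta\bar\zeta^b+O(|y|^{b+2}),$$
with coefficients evaluated at $(x^*,z^*)$. Indeed, (B.2) gives the leading term, and $Lh=0$ determines the next one up to a harmonic polynomial. We remove that polynomial by another use of (B.2). By Cauchy's estimates, the directions $g_1,g_2$ have norms at most $C^a$ and $C^b$.

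Insert these variations into (B.3), and put $R=G_{uP}+G_{PP}G_Q$. There are three possibilities.

- If $G_{PQ}\not\equiv0$, the lowest-degree part of $Lw$ is $ab\,G_{PQ}\,\zeta^{a-1}\bar\zeta^{b-1}$.
- If $G_{PQ}\equiv0$ and $R\not\equiv0$, it is $aR\,\zeta^{a-1}\bar\zeta^b+b\bar R\,\zeta^a\bar\zeta^{b-1}$.
- If $G_{PQ}\equiv R\equiv0$, then $0=\partial_QR=G_{PP}G_{QQ}$, which equals $|G_{PP}|^2$ on real jets. So $G_{PP}=G_{QQ}=0$, and then $G_{uP}=G_{uQ}=0$. Nonlinearity forces $G_{uu}\not\equiv0$, and the lowest-degree part is $G_{uu}\zeta^a\bar\zeta^b$.

In each case, choose small real $(x^*,z^*)$ at which the displayed coefficient is nonzero. Order the monomials by degree and then by the power of $\zeta$. The functions $Lw$, for $a+b\le k-2$, have distinct leading monomials with coefficients bounded below. Taking the coefficients of these monomials in $Lf$ as the functionals gives a triangular system with $N\gtrsim k^2$.

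In all cases, Lemma B.1 with $k=\lfloor C_1^{-1}\log(1/\epsilon)\rfloor$ completes the proof. ∎
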